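# THE PRICE OF A NOISY JUDGE: REPLAY BUDGETS FOR CAUSAL EFFECT BOUNDS UNDER STRUCTURAL NON-OVERLAP

Claude

*Autonomous unpublished manuscript*

## Abstract

Replaying a stochastic algorithm bounds the conditional treatment-averaged causal effect (C-TACE) of a content feature even when some assignments are deterministic. Existing replay bounds read the feature exactly. We determine their cost when a feature with finitely many levels is scored by a judge whose errors are independent and have a known distribution.

Let the judge report each wrong level with probability $\eta$, and let propensities have tail exponent $\kappa$. Put $\Lambda=1+\eta\epsilon^{-1/\kappa}$. For a valid interval to come within $\epsilon$ of the sharp width, order $\epsilon^{-2}+\epsilon^{-1-1/\kappa}\Lambda$ users and order $\epsilon^{-2}+\epsilon^{-1-1/\kappa}\Lambda^3$ replays are necessary under every adaptive design. They are also sufficient, with an extra squared logarithm when $\kappa\in\{1,2,4\}$. For a binary feature whose interior propensities are bounded away from zero and one, we give the minimax excess width for general known judges, up to constants, in terms of the judge's precision.

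## 1 Introduction

Features of generated content, such as tone or the amount of guidance in a response, are usually scored by a classifier or a language model. Suppose an analyst wants the causal effect of such a feature and can rerun the algorithm that chose the content. A replay that receives a different score may reveal a second candidate. It may also be the same candidate, misread.

Athey et al. (2026) introduce the C-TACE and estimate unlogged propensities by replay. Anonymous (2027), which we call the source paper, allows deterministic assignments. It derives a sharp interval and approaches that interval with finitely many replays. Under a propensity tail with exponent $\kappa$, its Equation (10) gives excess width $\epsilon$ from order $\epsilon^{-2-1/\kappa}$ users and $\epsilon^{-2-2/\kappa}$ replays. The method treats any change in the replayed feature as proof of overlap, so it requires exact features.

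We ask how far this guarantee extends to a noisy judge. We take a favorable error model: the feature has finitely many levels, and errors are independent with a known distribution. The sharp interval remains attainable, but its cost changes. Our contributions are the following.

- **A cube law.** For a judge with uniform errors, noise multiplies the overlap-dependent cost by $\Lambda$ in users and by $\Lambda^3$ in replays (Theorem 2). The lower bound covers all adaptive designs, and the upper bound matches it up to constants for $\kappa\notin\{1,2,4\}$. At a fixed positive error rate, no method achieves the source paper's replay count when $\kappa<2$. When $\kappa>2$, our method improves both of its counts despite the noise.
- **A formula for general judges.** For a binary feature and a propensity gap, one effective sample size determines the minimax excess width (Theorem 1). It also shows when extra users can replace replays.
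- **The role of structural non-overlap.** For a binary feature, a fixed positive error rate and $2<\kappa<4$, order $\epsilon^{-2}$ replays suffice if no unit is deterministic. Order $\epsilon^{-1-4/\kappa}$ are needed once deterministic units are allowed (Proposition 4).

Section 2 sets up the model, Section 3 states the limits, and Section 4 constructs the interval. The appendices contain related work and proofs.

## 2 Causal Framework and Scoring Mechanism

### 2.1 Basic setting and sharp interval

The feature takes values in $\{1,\dots,K\}$, with $K\ge2$. Each unit has two candidate treatments with different levels. Its state specifies these levels, their outcomes $y_a\in[0,1]$, and the probabilities $\theta_a$ of selecting each level $a$. We put $\theta_a=0$ for the other levels. Let $Q$ be the probability of the higher candidate and let $p=\min(Q,1-Q)$. A unit is *deterministic* if $p=0$. When $\mathbb EQ>0$, the C-TACE $\tau$ is the root of $\mathbb EG(t)$, where

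$$G(t)=Q\,(y_{\rm high}-y_{\rm low}-t).$$

A unit shown level $a$ belongs to the target population if its other candidate is lower. The possible memberships are $\mathcal Z_1=\{0\}$, $\mathcal Z_K=\{1\}$, and $\mathcal Z_a=\{0,1\}$ otherwise. Define

$$H_+(t)=\sum_a\theta_a\max_{\zeta\in\mathcal Z_a}\zeta(y_a-t),\qquad H_-(t)=\sum_a\theta_a\min_{\zeta\in\mathcal Z_a}\zeta(y_a-1-t).$$

Then $H_-\le G\le H_+$. Set

$$F_\pm(t)=\mathbb E\big[\mathbf 1(p>0)G(t)+\mathbf 1(p=0)H_\pm(t)\big],\qquad d=\mathbb E[Q\mathbf 1(p>0)].$$

These functions have slopes in $[-1,-d]$. If $d>0$, they have unique roots $L$ and $U$ in $[-1,1]$, with $F_-(L)=F_+(U)=0$. The interval $[L,U]$ is the sharp interval of the source paper, adjusted for the two extreme levels.

Its endpoints are attained by the source paper's construction. To obtain $\tau=U$, give each deterministic unit a hidden outcome of zero and a hidden level that produces the maximizing $\zeta$ at $t=U$. To obtain $\tau=L$, use outcome one and the minimizing $\zeta$ at $t=L$. Neither change affects the data.

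### 2.2 Replay through a judge

**Assumption 1 (Replay).** The $n$ unit states are iid. Given the states, all logged and replayed selections are independent, with probabilities $\theta$.

**Assumption 2 (Calibrated judge).** A selection of level $a$ is reported only through a fresh score drawn from a known distribution $P_a$, independently of everything else. There are functions $\delta_a$ with $|\delta_a|\le\Gamma$ and $\int\delta_a\,dP_b=\mathbf 1(a=b)$.

Such functions exist whenever the $P_a$ are linearly independent. The *uniform-error judge* reports each wrong level with probability $\eta\le1/(2K)$. For this judge, $\delta_a(s)=\{\mathbf 1(s=a)-\eta\}/(1-K\eta)$ and $\Gamma=2$.

A procedure sees all logged outcomes and scores $(Y_i,S_i)$. It then makes at most $B$ replay calls and reports an interval $\mathcal C$. Each call may depend on everything seen so far, and returns one score.

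**Example (Ignoring the noise).** Let $K=2$, $Q=1$, $y_2=1$ and $y_1=0$, so that $\tau=1$. With error rate $\eta>0$, the data have the same law as exact data from $Q=1-\eta$ and $y_1=y_2=1$. The source paper's untrimmed population bound therefore contracts to $\{0\}$ as the replay count grows, however small $\eta$ is.

### 2.3 Honest intervals and excess width

A procedure is *honest* if $\mathbb P(\tau\in\mathcal C)\ge0.95$ under every law with $\mathbb EQ>0$. It *attains excess $\epsilon$* on a class if $\mathbb P(|\mathcal C|\le U-L+\epsilon)\ge0.95$ throughout that class. We use two classes, both with $d\ge1/8$:

$$\mathcal P_{\rm gap}(h):\ \mathbb P(0<p<h)=0,\qquad\quad \mathcal P_{\rm tail}(\kappa):\ \mathbb P(0<p\le x)\le(2x)^\kappa\ \text{ for all }x>0.$$

The source paper's main experiment has a gap, and its Equation (9) is the tail condition. Both classes allow deterministic units. Coverage requires neither condition.

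Unless stated otherwise, the constants $c,C$ and those implicit in $\asymp$ depend only on $K,\Gamma,\kappa$.

## 3 Limits of Replay under a Noisy Judge

### 3.1 An effective sample size

Suppose level $b$ is selected with a small probability $h\le1/2$. Define

$$\mu=\sum_{a\ne b}P_a+hP_b,\qquad r=h\,\frac{dP_b}{d\mu},\qquad I=\int r^2\,d\mu. \tag{1}$$

The *precision* $r(s)\in[0,1]$ is the posterior probability of level $b$ given score $s$ under these weights. Since $\int r\,d\mu=h$, we have $h^2/K\le I\le h$.

Learning one unit's propensity to relative accuracy takes about $1/I$ replays. The budget therefore covers about $BI$ records, and each is worth its squared precision. This motivates

$$\mathcal N_b(h)=\max\Big\{\,n\!\int g\,r^2\,d\mu\ :\ 0\le g\le1,\ \ n\!\int g\,d\mu\le BI\Big\}. \tag{2}$$

By the Neyman–Pearson lemma, a maximizer $g$ selects the scores with the highest precision.

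**Theorem 1 (Precision formula).** *Under Assumptions 1–2, let $K=2$, $0<h\le1/8$ and $n,B\ge1$. The smallest excess attainable by an honest procedure on $\mathcal P_{\rm gap}(h)$ is of order*

$$\min\{1,\ \mathcal N_1(h)^{-1/2}\}.$$

For the uniform-error judge, Appendices B and D show that

$$\mathcal N_1(h)\asymp\min\Big\{\frac{nh}{\Lambda_h},\ \frac{Bh}{\Lambda_h^3}\Big\},\qquad \Lambda_h=1+\frac\eta h. \tag{3}$$

A record scored as rare has precision about $1/\Lambda_h$, so $\Lambda_h^2$ times as many such records must be examined. Each also needs $\Lambda_h$ times as many replays.

In (3), neither resource can replace the other. Graded scores can change this. Suppose that $P_1\ll P_2$ and $P_2(dP_1/dP_2>x)\asymp x^{-\gamma}$ for $x\ge1$, with $\gamma>2$. For $1\le x\le1/h$, this event has $\mu$-mass of order $x^{-\gamma}$ and contributes order $h^2x^{2-\gamma}$ to $I$. With constants depending on the judge, it follows that

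$$\mathcal N_1(h)\asymp(nh^2)^{2/\gamma}(Bh^4)^{1-2/\gamma}\qquad\text{when } h^\gamma\le Bh^2/n\le1 .$$

### 3.2 Users and replays under a propensity tail

For a target excess $\epsilon$, put $\Lambda=1+\eta\epsilon^{-1/\kappa}$ and

$$n^*=\epsilon^{-2}+\epsilon^{-1-1/\kappa}\Lambda,\qquad B^*=\epsilon^{-2}+\epsilon^{-1-1/\kappa}\Lambda^3. \tag{4}$$

**Theorem 2 (Cube law).** *Under Assumptions 1–2, consider the uniform-error judge with any $\eta\in[0,1/(2K)]$. Let $\kappa>0$ and $0<\epsilon\le c$. The following hold with constants independent of $\eta$.*

*(a) If an honest procedure attains excess $\epsilon$ on $\mathcal P_{\rm tail}(\kappa)$, then $n\ge cn^*$ and $B\ge cB^*$.*

*(b) If $\kappa\notin\{1,2,4\}$, $n\ge Cn^*$ and $B\ge CB^*$, such a procedure exists. For $\kappa\in\{1,2,4\}$, the same holds with $C\log^2(1/\epsilon)$ in place of $C$.*

Table 1: Exponents of $1/\epsilon$ in the cost of excess width $\epsilon$.

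| Setting | Users | Replays |
|---|---|---|
| Source paper's guarantee, exact features | $2+1/\kappa$ | $2+2/\kappa$ |
| Optimal, $\eta=0$ | $\max(2,1+1/\kappa)$ | $\max(2,1+1/\kappa)$ |
| Optimal, fixed $\eta>0$ | $\max(2,1+2/\kappa)$ | $\max(2,1+4/\kappa)$ |

With a bounded average number of replays per user, any fixed positive error rate thus moves the threshold for root-$n$ excess from $\kappa=1$ to $\kappa=4$. The last row also applies beyond uniform errors.

**Corollary 3 (Other judges).** *Under Assumptions 1–2, Theorem 2(b) holds for every judge if $\eta$ is replaced by $1$ in (4). For the Gaussian judge $P_a=N(a,\sigma^2)$ with fixed $\sigma>0$, attaining excess $\epsilon$ honestly on $\mathcal P_{\rm tail}(\kappa)$ requires $n\ge c_\sigma\epsilon^{-\max(2,1+2/\kappa)}$. If $n$ is at most a fixed power of $1/\epsilon$, it also requires $B\ge\epsilon^{-\max(2,1+4/\kappa)+o(1)}$.*

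The lower bound rests on one observation. A stopping rule that separates propensity $h$ from $2h$ must separate at least one of them from zero. It must therefore run for a long time on deterministic units, which supply most of the falsely rare scores. Removing those units can change the rate.

**Proposition 4 (No deterministic units).** *Under Assumptions 1–2, let $K=2$ and $\kappa>2$, and fix a uniform error rate $\eta\in(0,1/4]$. If $\epsilon\le c$ and $n,B\ge C_\eta\epsilon^{-2}$, an honest procedure attains excess $\epsilon$ on the laws in $\mathcal P_{\rm tail}(\kappa)$ with $\mathbb P(p=0)=0$.*

## 4 Noise-Aware Estimation and Inference

### 4.1 A smooth population bound

Fix a smooth $\chi:\mathbb R\to[0,1]$ that is zero on $(-\infty,1]$ and one on $[2,\infty)$. Let $h_j=2^{-j}$ for $j=1,\dots,J$. Summing over ordered pairs, define

$$\Omega=\sum_{a\ne b}\theta_a\,\chi(\theta_b/h_J),\qquad F^J_\pm=\mathbb E[H_\pm+\Omega(G-H_\pm)].$$

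The weight $\Omega$ lies in $[0,1]$. It is zero when $p=0$ and one when $p\ge2h_J$. Hence, under every law,

$$F^J_-(\tau)\le0\le F^J_+(\tau),\qquad \sup_{|t|\le1}|F^J_\pm(t)-F_\pm(t)|\le C\,\mathbb P(0<p<2h_J). \tag{5}$$

On a unit with levels $\{a,b\}$, substitute $\theta_a=1-\theta_b$ to write

$$G-H_\pm=u_{ab}(y_a,\theta_b;t)+v_{ab}(y_b,\theta_b;t).$$

We suppress the sign. The known functions $u_{ab},v_{ab}$ are affine in $\theta_b$, with coefficients that are bounded and Lipschitz in $t\in[-1,1]$. The function $w(z)=\chi(z)-\chi(z/2)$ is supported in $[1,4]$, and telescoping gives

$$F^J_\pm=\mathbb EH_\pm+\sum_{b=1}^K\sum_{j=1}^J\mathbb E\sum_{a\ne b}\theta_a\,w(\theta_b/h_j)\,(u_{ab}+v_{ab}). \tag{6}$$

We estimate each $(b,j)$ term on a separate group of units.

### 4.2 An unbiased score at one scale

Fix $b$ and $h=h_j$, and put $z=\theta_b/h$. For a selection function $g$ with $I_g=\int gr^2d\mu>0$, let $\alpha_g=\int g\,d\mu$ and

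$$\psi_g=\frac1{I_g}\Big\{gr-\sum_{a\ne b}\delta_a\!\int gr\,dP_a\Big\},\qquad \bar g=\min(1,g+\alpha_g),\qquad A=\frac{1+|\psi_g|}{\bar g}.$$

Then $\int\psi_g\,dP_a=\mathbf 1(a=b)/h$.

A *probe* is the value $X=K\psi_1(\tilde S)$, where $\psi_1$ corresponds to $g\equiv1$. With probability $1/K$, the score $\tilde S$ is a replay. Otherwise it is simulated from $P_a$ for a uniformly chosen $a\ne b$. Appendix C shows that, for $N=\lceil C_1/I\rceil$ with a large constant $C_1$, given the state,

$$\mathbb EX=z,\qquad |X|\le N,\qquad \mathbb EX^2\le(1+z)N/400. \tag{7}$$

**Algorithm 1** Replay rule for one unit

1. **Input:** record $(Y,S)$, level $b$, scale $h$, selection function $g$, depth $k\ge1$.
2. **Selection.** Keep the unit with probability $\bar g(S)$.
3. **Stage 1: Screen.** Draw up to $N$ probes. Discard the unit as soon as their running sum exceeds $6N$.
4. **Stage 2: Filter.** Start a counter at 1. Until it equals $0$ or $k$, draw $N$ fresh probes, add 1 if their mean is in $[3/4,6]$, and subtract 1 otherwise. Discard the unit at $0$.
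5. **Stage 3: Debias.** Draw $\ell\ge1$ with probability $2\cdot3^{-\ell}$. Draw $2^\ell N$ fresh probes and one further replay score $S'$.

In Stage 3, let $\bar X_0$ be the mean of the first $N$ probes, $\bar X$ the overall mean, and $\bar X',\bar X''$ the means of the two halves. Following Blanchet & Glynn (2015), estimate $f(z)$ by

$$\widehat f=f(\bar X_0)+\tfrac12 3^\ell\Delta_\ell,\qquad \Delta_\ell=f(\bar X)-\tfrac12f(\bar X')-\tfrac12f(\bar X'').$$

Let $\pi^a(z)$ be the probability of passing Stages 1 and 2 for a unit with levels $\{a,b\}$ and $\theta_b=hz$. This function is known. Set

$$f_{a1}(z)=\frac{w(z)\,u_{ab}(Y,hz;t)}{\pi^a(z)},\qquad f_{a2}(z)=\frac{w(z)\,v_{ab}(Y,hz;t)}{z\,\pi^a(z)},$$

both zero outside $[1,4]$. If $R$ indicates that the unit reaches Stage 3, its score is

$$\xi(t)=\frac{R}{\bar g(S)}\sum_{a\ne b}\big\{\delta_a(S)\widehat f_{a1}+\psi_g(S)\,\delta_a(S')\widehat f_{a2}\big\}.$$

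**Lemma 5 (Replay score).** *Under Assumptions 1–2, $\mathbb E\xi(t)$ equals the $(b,j)$ term of (6). Moreover $A\le C/I_g$, and both $\xi(t)$ and its derivative in $t$ have second moment at most $C\,\mathbb E[A(S)^2R]$.*

*Suppose also that $\mathbb P(h/2<\theta_b<8h)\le m$ for some $m\in(0,1]$, and that $k=1+\lceil\log_3(1/m)\rceil$. Then $\mathbb E[A(S)^2R]\le Cm/I_g$, and the expected number of replays is at most $C\alpha_g/I$.*

### 4.3 Finite-sample coverage and width

Choose nominal masses $m_j\in(0,1]$ and weights $\lambda_j>0$ with $\sum_j\lambda_j=1$. Give group $(b,j)$ a total of $n_j=\lfloor c\lambda_jn\rfloor$ units. Run Algorithm 1 on it with the maximizer $g_{bj}$ of (2) and the depth associated with $m_j$.

The remaining units estimate $\mathbb EH_\pm$ without replay, by replacing $\theta_a$ with $\delta_a(S)$ and $y_a$ with $Y$. Let $\widehat F_\pm$ be the sum of all group means. With the inner sum running over group $(b,j)$, put

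$$\widehat V=\frac1n+\sum_{b,j}\frac1{n_j^2}\Big\{I_{g_{bj}}^{-2}+\sum_iA(S_i)^2R_i\Big\}.$$

For a large constant $C_2$, report the convex hull of

$$\big\{t\in[-1,1]:\ \widehat F_-(t)\le C_2\widehat V^{1/2},\ \ \widehat F_+(t)\ge-C_2\widehat V^{1/2}\big\}.$$

Report $[-1,1]$ if this set is empty, a group is empty, or the budget runs out.

**Proposition 6 (Coverage and width).** *Under Assumptions 1–2, this procedure is honest. Suppose that $d\ge1/8$ and $\mathbb P(h_j/2<\theta_b<8h_j)\le m_j$ for all $b,j$. Write $\mathcal N^{(j)}=\min_b\mathcal N_b(h_j)$. With probability at least $0.95$,*

$$|\mathcal C|-(U-L)\le C\Big\{\mathbb P(0<p<2h_J)+n^{-1/2}+\Sigma^{1/2}+\frac{\Sigma}{\min_jm_j}\Big\},\qquad \Sigma=\sum_j\frac{m_j}{\lambda_j\mathcal N^{(j)}}. \tag{8}$$

## 5 Discussion

A judge's error rate should be compared with the smallest propensity that the analysis must resolve. Errors below that propensity cost only a constant factor. Above it, the overlap-dependent replay cost grows with the cube of the error rate.

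The results have several limits. The upper bounds require finitely many levels and independent errors of known distribution. The lower bounds concern a service that returns only scores, and do not cover one that identifies outputs or rescores a stored output. A logarithmic gap remains at $\kappa\in\{1,2,4\}$. We have not optimized constants or run experiments.

## A Related Work

**Replay and limited overlap.** The closest works are Athey et al. (2026), who use inverse sampling on replayed labels, and Anonymous (2027), from which we take the root functions, the sharpness construction and the tail condition. Lee & Weidner (2026) and Susmann et al. (2026) interpolate between identified and worst-case contributions, as our weight $\Omega$ does. Slow rates under weak overlap with exact labels are familiar from Khan & Tamer (2010). Our case $\eta=0$ serves as a baseline. We know of no earlier lower bound on replay budgets with noisy features.

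**Misclassified treatments.** Mahajan (2006) and Lewbel (2007) identify effects of misclassified treatments using auxiliary variables. The functions $\delta_a$ perform the standard inversion of a known error mechanism, as in Kuroki & Pearl (2014). Here the errors also affect the replays from which each unit's propensity is learned.

**Adaptive sampling of coins.** Lee & Valiant (2021) find the adaptive cost of estimating the fraction of positively biased coins. They reduce many-coin strategies to single-coin stopping rules and bound Hellinger distances. Our lower bound follows that plan, and adds the logged score and the comparison through deterministic units. Stage 2 is a random-walk test of the kind used there and by Feige et al. (1994). Stage 3 is due to Blanchet & Glynn (2015).

## B Proofs of the Lower Bounds

In this appendix, $\mu=P_2+hP_1$, and $r,I$ are defined from it as in (1) with $b=1$.

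**Two laws.** Fix $h,m\in(0,1/8]$ and $\beta\in(0,1/4]$. Every unit has levels $\{1,2\}$. Its type $q=\theta_1$ equals $0,h,2h,1/2$ with respective probabilities

$$\omega_0=\tfrac34-2m,\qquad \omega_h=\omega_{2h}=m,\qquad \omega_{1/2}=\tfrac14 .$$

Under $\mathbb P_0$, both outcomes are independent fair coins. Under $\mathbb P_1$, the mean of $y_1$ changes to $1/2+\beta$ for type $h$ and to $1/2-\beta/2$ for type $2h$. Both laws lie in $\mathcal P_{\rm gap}(h)$. They also lie in $\mathcal P_{\rm tail}(\kappa)$ if $m=h^\kappa/8$.

**Lemma 7.** *Suppose an honest procedure attains excess less than $m\beta/2$ at $\mathbb P_1$. Then there is a function $0\le g\le1$ such that, with an absolute constant $C$,*

$$1\le C\beta^2m\,n\!\int gr^2d\mu \tag{9}$$

*and*

$$\text{(i) }\ n\!\int g\,dP_2\le CBI,\qquad \text{(ii) }\ mn\!\int g\,d\mu\le CBI,\qquad \text{(iii) }\ n\!\int g\,dP_1\le CB .$$

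**Proof.** *Separation.* Passing from $\mathbb P_0$ to $\mathbb P_1$ lowers $F_+$ by

$$m\{(1-h)\beta-(1-2h)\beta/2\}=m\beta/2 .$$

Thus $U_1\le U_0-m\beta/2$. By honesty and attainability of the endpoints, $\mathbb P_0(U_0\in\mathcal C)\ge0.95$ and $\mathbb P_1(L_1\in\mathcal C)\ge0.95$. The width guarantee then gives $\mathbb P_1(U_0\in\mathcal C)\le0.1$. By Pinsker's inequality, the transcript laws satisfy $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\ge1$.

*Likelihood ratio.* Let $f_q$ be a density of $\nu_q=qP_1+(1-q)P_2$, so that $\mu$ has density $f_\mu=f_0+hf_1$. For a finite replay string $x$, put $\phi_q(x)=\prod_tf_q(x_t)$. Under $\mathbb P_0$, one unit's data $(y,s,x)$ have density $\frac12\sum_q\omega_qf_q(s)\phi_q(x)$. Their likelihood ratio is $1+M$, where

$$M=\frac{2(2y-1)\,\beta mh\,f_1(s)\{\phi_h(x)-\phi_{2h}(x)\}}{\sum_q\omega_qf_q(s)\phi_q(x)} .$$

Both $f_h$ and $f_{2h}$ are at least $\max(hf_1,\frac34f_\mu)$. In particular, $|M|\le2\beta\le1/2$.

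The procedure's choices cancel from the transcript likelihood ratio, which equals $\prod_i(1+M_i)$. Therefore

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\sum_i\mathbb E_0(M_i^2-M_i).$$

*Reduction to one unit.* Generate every unit's replay stream in advance. Fix $i$, and let $O_i$ consist of the procedure's random seed and the complete data of all other units. It is independent of unit $i$. Given $O_i$ and $(Y_i,S_i)=(y,s)$, the number $T_i$ of calls to unit $i$ is a bounded stopping time for its stream.

Let $\mathbb S_q$ be the law of the stopped string for type $q$, and let $t_q$ be its expected length. Both depend on $(i,O_i,y,s)$. Since $\mathbb S_h$ and $\mathbb S_{2h}$ have total mass one, $\mathbb E_0(M_i\mid O_i)=0$.

Write $D^2(\mathbb S,\mathbb S')=\int(\sqrt{d\mathbb S}-\sqrt{d\mathbb S'})^2\le2$. The denominator of $M$ is at least $\frac34mf_\mu(\phi_h+\phi_{2h})$. Also $h^2f_1^2/f_\mu=r^2f_\mu$ and $(a-b)^2/(a+b)\le2(\sqrt a-\sqrt b)^2$. Hence

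$$\mathbb E_0(M_i^2\mid O_i)\le C\beta^2m\sum_y\int D^2(\mathbb S_h,\mathbb S_{2h})\,r^2\,d\mu .$$

This proves (9) with

$$g(s)=\frac1{4n}\sum_{i,y}\mathbb E_0\,D^2(\mathbb S_h,\mathbb S_{2h})\in[0,1],$$

where the expectation is over $O_i$.

*Budget.* For $q\in\{0,h\}$ and $q'\in\{h,2h\}$,

$$\mathrm{KL}(\nu_q\|\nu_{q'})\le(q-q')^2\int\frac{(f_1-f_0)^2}{f_{q'}}\le C(I+h^2)\le CI .$$

Wald's identity gives $D^2(\mathbb S_q,\mathbb S_{q'})\le\mathrm{KL}(\mathbb S_q\|\mathbb S_{q'})\le CIt_q$. By the triangle inequality through $\mathbb S_q$,

$$D^2(\mathbb S_h,\mathbb S_{2h})\le CI\min(t_0,t_h).$$

We also have $D^2(\mathbb S_h,\mathbb S_{2h})\le2t_{1/2}$, because $(O_i,y,s)$ determines whether $T_i=0$. Finally, for each type $q$,

$$B\ge\sum_i\mathbb E_0T_i\ge\frac{\omega_q}2\sum_{i,y}\int\mathbb E_0t_q\,d\nu_q .$$

Taking $q=0,h,1/2$ gives (i), (ii) and (iii). □

**Lower bound in Theorem 1.** Take $m=1/8$. By (ii), a constant multiple of $g$ is feasible in (2). Thus (9) implies $1\le C\beta^2\mathcal N_1(h)$. This fails for $\beta=c\min\{1,\mathcal N_1(h)^{-1/2}\}$ with small $c$, so the excess is at least $\beta/16$. □

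**Proof of Theorem 2(a).** For $(128\epsilon)^{1/\kappa}\le h\le1/8$, take $m=h^\kappa/8$ and $\beta=32\epsilon h^{-\kappa}$. Then $m\beta/2=2\epsilon$, and (9) gives

$$n\int gr^2d\mu\ge c\,h^\kappa\epsilon^{-2}. \tag{10}$$

For the uniform-error judge, $r\le1/\Lambda_h$ at score 1, and $r\le h\le1/\Lambda_h$ at the other scores. Hence $I\le h/\Lambda_h$. These inequalities give the upper estimate in (3). They also bound the left side of (10) by $nh/\Lambda_h$.

If $\eta\ge h$, then $\mu\le2P_2$, and (i) bounds the left side by $CBI/\Lambda_h^2\le CBh/\Lambda_h^3$. If $\eta<h$, then $\Lambda_h\le2$, and the same bound follows from (iii) and $r^2d\mu\le h\,dP_1$. Therefore

$$n\ge c\,\epsilon^{-2}h^{\kappa-1}\Lambda_h,\qquad B\ge c\,\epsilon^{-2}h^{\kappa-1}\Lambda_h^3 .$$

Evaluating at the two ends of the range of $h$ proves the claim. □

**Lower bounds in Corollary 3.** Inequality (10) holds for every judge. At $h=1/8$, together with (iii), it gives $\min(n,B)\ge c\epsilon^{-2}$.

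For the Gaussian judge, $\mathcal L=dP_1/dP_2$ has all moments under $P_2$, and $r^2d\mu\le h^2\mathcal L^2dP_2$. Thus $I\le C_\sigma h^2$. At $h=(128\epsilon)^{1/\kappa}$, inequality (10) now gives the bound on $n$. For every $\gamma>1$, Hölder's inequality and (i) give

$$c\epsilon^{-1}\le nh^2\int g\mathcal L^2dP_2\le C_{\sigma,\gamma}(nh^2)^{1/\gamma}(Bh^4)^{1-1/\gamma}.$$

If $n$ is polynomial in $1/\epsilon$, taking $\gamma$ arbitrarily large yields $Bh^4\ge\epsilon^{-1+o(1)}$. □

## C Analysis of the Replay Score

**Weights.** Let $e=\int gr\,d\mu$. Then $|\psi_g|\le(gr+\Gamma e)/I_g$ and $I_g\le e\le\alpha_g\le K$. Cauchy–Schwarz gives $e^2\le\alpha_gI_g$. Since $\bar g\ge\max(g,\alpha_g/K)$,

$$A\le\frac C{I_g},\qquad \int A^2\bar g\,d\mu\le\frac C{I_g},\qquad \int\bar g\,d\mu\le C\alpha_g. \tag{11}$$

A unit's score law $P_\theta=\sum_a\theta_aP_a$ satisfies $P_\theta\le(1+z)\mu$. A probe score has law $\nu=(P_\theta+\sum_{a\ne b}P_a)/K$. Applying (11) with $g\equiv1$ proves (7).

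We now condition on the state. Let $\pi_1$ and $\pi_2$ be the pass probabilities of the first two stages.

**Stage 1.** Let $T\le N$ be the number of probes. The stopped sum is at most $7N$, so Wald's identity gives $z\,\mathbb ET\le7N$. Thus

$$N\pi_1\le\mathbb ET\le\frac{8N}{1+z}. \tag{12}$$

For $z\le4$, rejection requires a centered partial sum above $2N$. Kolmogorov's inequality and (7) give $\pi_1\ge0.99$.

**Stage 2.** A block mean has variance at most $(1+z)/400$. By Chebyshev's inequality, an upward step has probability at least $3/4$ for $z\in[1,4]$, and at most $1/4$ for $z\notin(1/2,8)$. If $\varrho$ denotes the odds of a downward step, the gambler's ruin formula gives

$$1/\pi_2=1+\varrho+\dots+\varrho^{k-1}. \tag{13}$$

For $z\notin(1/2,8)$, it follows that $\pi_2\le3^{1-k}$. The drift is then at most $-1/2$, so the expected number of blocks is at most 2. For every $z$, that expectation is at most $k^2$. Indeed, if $W_t$ is the counter, either $W_t^2-t$ or $(k-W_t)^2-t$ is a submartingale until absorption.

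**Smoothness.** Fix levels $\{a,b\}$ and $1\le z\le\min(4,1/h)$. The law $\nu$ is affine in $z$, with derivative $\dot\nu=h(P_b-P_a)/K$, and $\nu\ge\mu/K$. Thus $d\dot\nu/d\nu$ has mean zero and second moment at most $C(I+h^2)\le CI$.

Consider an event $E$ determined by $N$ probes. The $i$th derivative of its probability equals $i!\,\mathbb E[\mathbf 1_Ee_i]$, where $e_i$ is the $i$th elementary symmetric polynomial in the $N$ values of $d\dot\nu/d\nu$. By orthogonality,

$$\mathbb Ee_i^2\le\tbinom Ni(CI)^i\le C\qquad(i=1,2).$$

This applies to $\pi_1$ and to the upward-step probability. Since $\pi_1\ge1/2$ and $\varrho\le1/3$, equation (13) shows that $1/\pi^a$ and its first two derivatives are bounded uniformly in $h$ and $k$.

When $h=1/2$, extend $1/\pi^a$ from $[1,2]$ to $[1,4]$ by its quadratic Taylor polynomial at 2. The functions $f_{a1},f_{a2}$ and their $t$-derivatives now have bounded $C^2(\mathbb R)$ norms and support in $[1,4]$.

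**Stage 3.** Let $f$ be any such function. By (7), each half-mean has fourth central moment at most $C(1+z)^24^{-\ell}$. For $z\le10$, use $|\Delta_\ell|\le C(\bar X'-\bar X'')^2$. For $z>10$, the bounded variable $\Delta_\ell$ vanishes unless a half-mean deviates from $z$ by at least $z/2$, and Markov's inequality applies. In both cases $\mathbb E\Delta_\ell^2\le C4^{-\ell}$, so

$$\mathbb E\widehat f^{\,2}\le C+C\sum_\ell(3/4)^\ell\le C .$$

The expectations of the $\Delta_\ell$ telescope. The law of large numbers and bounded convergence then give $\mathbb E\widehat f=f(z)$. This stage uses $4N$ probes in expectation.

**Proof of Lemma 5.** Given the state, for any bounded $\phi$,

$$\mathbb E[\delta_a(S)\phi(Y)]=\theta_a\phi(y_a),\qquad \mathbb E[\psi_g(S)\phi(Y)]=z\phi(y_b),\qquad \mathbb E\delta_a(S')=\theta_a .$$

The stages use independent draws. Term $a$ of $\xi$ therefore has conditional mean

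$$\frac{\pi_1\pi_2}{\pi^a(z)}\,\theta_a\,w(z)\,(u_{ab}+v_{ab}),$$

read as zero when $\theta_aw(z)=0$. Otherwise the unit has levels $\{a,b\}$, and the fraction equals one. This proves unbiasedness.

The second-moment bounds follow from the analysis of Stage 3 and the definition of $A$. By (11), (12) and $P_\theta\le(1+z)\mu$,

$$\mathbb E[A(S)^2R\mid\text{state}]=\pi_1\pi_2\int A^2\bar g\,dP_\theta\le C\pi_2/I_g .$$

Moreover, $\mathbb E\pi_2\le m+3^{1-k}\le2m$.

The unit is selected with probability at most $C(1+z)\alpha_g$. By (12), its expected cost after selection is at most

$$\frac{CN}{1+z}\{1+k^2\mathbf 1(1/2<z<8)\}.$$

Averaging over states gives $C\alpha_gN(1+k^2m)\le C\alpha_g/I$. □

## D Coverage and Derivation of the Rates

**Proof of Proposition 6.** First let the procedure run without a budget cap, and write $V=\mathbb E\widehat V$. Choose $c$ small enough that at least half the units remain for estimating $\mathbb EH_\pm$.

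By Lemma 5, the error $Z_\pm=\widehat F_\pm-F^J_\pm$ and its derivative have mean zero and variance at most $CV$. Since $\sup_{|t|\le1}|Z_\pm(t)|\le|Z_\pm(0)|+\int_{-1}^1|Z_\pm'|$, we obtain $\mathbb E\sup_t|Z_\pm(t)|^2\le CV$.

Let $V_0$ be the nonrandom part of $\widehat V$. Its other terms are independent and lie in $[0,CV_0]$, so $\operatorname{Var}\widehat V\le CV_0V$. If $V\le400CV_0$, then $\widehat V\ge V/(400C)$ surely. Otherwise, Chebyshev's inequality gives $\widehat V\ge V/2$ with probability at least $0.99$. For large $C_2$, under every law,

$$\mathbb P\Big(\max_\pm\sup_t|Z_\pm(t)|\le C_2\widehat V^{1/2}\Big)\ge0.98 .$$

On this event, (5) gives $\tau\in\mathcal C$. The budget cap can only enlarge the interval, so the procedure is honest.

For the width, suppose first that some $n_j=0$. Then $\lambda_j\mathcal N^{(j)}\le\lambda_jn\le C$, so $\Sigma/\min_jm_j\ge c$ and (8) is trivial. Otherwise $n_jI_{g_{bj}}\ge c\lambda_j\mathcal N^{(j)}$, and Lemma 5 gives

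$$V\le C\{1/n+\Sigma+(\Sigma/\min_jm_j)^2\}.$$

By the constraint in (2), group $(b,j)$ has expected cost at most $CBn_j/n$. The total is at most $B/200$ for small $c$. With probability at least $0.98$, the cost is then at most $B/2$ and $\widehat V\le100V$.

On all these events, (5) shows that every retained $t$ satisfies

$$\max\{F_-(t),-F_+(t)\}\le C\{V^{1/2}+\mathbb P(0<p<2h_J)\}.$$

Both slopes are at most $-1/8$, which proves (8). □

**Upper bound in Theorem 1.** When $K=2$, the groups with $b=2$ are unnecessary. Use $\Omega=\theta_1+\theta_2\chi(\theta_1/h_J)$. Equation (5) still holds, because $G=H_\pm=0$ when $\theta_1=1$.

The new term $\theta_1(G-H_\pm)$ equals $-\theta_1\theta_2y_1$ for the upper function and $\theta_1\theta_2(1-y_1)$ for the lower. Bounded unbiased scores are $-\delta_1(S)\delta_2(S')Y$ and $\delta_1(S)\delta_2(S')(1-Y)$. Compute them on $\lfloor\min(n,B)/4\rfloor$ of the remaining units, and add $1/\min(n,B)$ to $\widehat V$. The case $\min(n,B)<4$ is trivial. The preceding proof gives (8) with $\mathcal N^{(j)}=\mathcal N_1(h_j)$ and with $\min(n,B)$ in place of $n$.

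Next compare scales $x$ and $\rho x$, where $\rho\ge1$. The measure $\mu$ grows pointwise by a factor in $[1,\rho]$. Hence $r^2d\mu$ and $I$ grow by factors in $[\rho,\rho^2]$. A feasible $g$ at $x$ remains feasible at $\rho x$. A feasible $g$ at $\rho x$ becomes feasible at $x$ after division by $\rho^2$. Thus

$$\rho\le\mathcal N_1(\rho x)/\mathcal N_1(x)\le\rho^4 .$$

Choose $h_J\in(h/4,h/2]$, $m_j=1$ and $\lambda_j\propto(h_J/h_j)^{1/2}$. The first term of (8) vanishes, and $\Sigma\le C/\mathcal N_1(h)$. Also $\mathcal N_1(h)\le\min(n,B)$. This proves the bound when $\mathcal N_1(h)\ge1$. Otherwise report $[-1,1]$. □

**Proof of Theorem 2(b).** At score $b$, the uniform-error judge has $r\asymp1/\Lambda_h$ and $\mu(\{b\})\asymp h\Lambda_h$. Hence $I\ge ch/\Lambda_h$. Taking the largest feasible $g$ supported on that score gives

$$\mathcal N_b(h)\ge c\min\{nh/\Lambda_h,\ Bh/\Lambda_h^3\},$$

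which completes (3).

Let $J$ be the first index with $h_J\le\epsilon^{1/\kappa}$, and put $m_j=\min\{1,(16h_j)^\kappa\}$. The tail condition implies the mass hypothesis of Proposition 6. It also gives $\mathbb P(0<p<2h_J)\le C\epsilon$, and $\min_jm_j\asymp\epsilon$. Set

$$a_j=\frac{m_j}{\mathcal N^{(j)}}\le C\Big\{\frac{h_j^{\kappa-1}+\eta h_j^{\kappa-2}}n+\frac{h_j^{\kappa-1}+\eta^3h_j^{\kappa-4}}B\Big\}.$$

With $\lambda_j\propto\sqrt{a_j}$, we have $\Sigma=(\sum_j\sqrt{a_j})^2$. If $\kappa\notin\{1,2,4\}$, each of the four geometric sums is dominated by an end term. Therefore

$$\Sigma\le C\epsilon^2\,(n^*/n+B^*/B).$$

At the three exceptional values, the same bound holds with an extra factor $J^2\le C\log^2(1/\epsilon)$. Under the stated conditions, (8) gives excess $C\epsilon$. Replacing $\epsilon$ by $\epsilon/C$ changes $n^*$ and $B^*$ only by constants. □

**Upper bound in Corollary 3.** A constant $g$ in (2) gives

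$$\mathcal N_b(h)\ge\min(nI,BI^2/K)\ge c\min(nh^2,Bh^4).$$

The preceding calculation therefore applies with $\eta=1$. □

**Proof of Proposition 4.** Constants may now depend on $\eta$. Take $g\equiv1$, and choose $J$ and $m_j$ as in the proof of Theorem 2(b). Here $r\le Ch$ and $I\asymp h^2$, so $N\asymp h^{-2}$ and $|X|\le C\sqrt N$.

Add a second rejection rule to Stage 1: discard the unit if the sum of its first $i$ probes exceeds $4i+C_3\sqrt{iN\log N}$. For large $C_3$, Hoeffding's inequality and a union bound keep $\pi_1\ge1/2$ on $z\le4$. Passing is still an event determined by $N$ probes, and (12) still holds. Lemma 5 and honesty therefore persist, with $\pi^a$ updated.

For $z\ge8$, Wald's identity and Jensen's inequality give

$$(z-4)\,\mathbb ET\le C\sqrt{N\log N\;\mathbb ET}.$$

Together with $T\le N$, this shows that $N\pi_1\le\mathbb ET\le C\theta_b^{-2}\log N$ whenever $\theta_b>0$. Since $K=2$, we have $\theta_b\ge p$. Since $\kappa>2$ and $p>0$ almost surely, $\mathbb Ep^{-2}\le C$. The expected cost per unit at scale $j$ is thus at most $Ck^2\log N\le Cj^3$.

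Use groups of size $n_j=\lfloor cj^{-5}\min(n,B)\rfloor$, which are nonempty under the hypothesis. Their total expected cost is at most $B/200$ for small $c$. The proof of Proposition 6 applies with

$$\Sigma=\sum_j\frac{m_j}{n_jh_j^2}\le\frac C{\min(n,B)}\sum_jj^5h_j^{\kappa-2}\le C\epsilon^2 .$$

The excess is at most $C\epsilon$, and rescaling $\epsilon$ completes the proof. □
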